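\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OM}{\Omega}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\s}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\SB}{SB}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\PWidth}{PWidth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The number of short steps forced by a sufficient slope condition:\\ tight worst case bounds on polytopes}
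\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order method satisfies a sufficient slope condition with constant $\tau$ if each of its directions is as steep as the best feasible one, up to the factor $\tau$. In the Short Step Chain (SSC) framework of Rinaldi and Zeffiro, convergence rates depend on the method only through $\tau$, and the short steps inside a chain are not counted. In this article, we determine how many steps the condition forces. For every $\tau\in(0,1]$ and every even $n$ we construct a polytope in $\R^n$, with $3n+1$ inequalities and coefficients of exponential bit length, on which every method with constant $\tau$ needs $2^n$ steps to halve the error of a linear objective or of a squared distance, from a suitable starting point. Nothing is assumed on how directions are computed. A variant with $O(n^2)$ inequalities gives an exponential bound in every norm, for a linear objective depending on the norm.

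We also find the trade-off between slope and number of steps, up to an absolute constant. Let $n\geq 3$, $\kappa\geq n^2$ and $\tau\leq 1/2$. On $n$-dimensional polytopes whose ratio of diameter to pyramidal width is at most $\kappa$, the best method with constant $\tau$ needs $\Theta\big(n(1+\log\kappa/\log(1/\tau))\big)$ steps in the worst case to minimize a linear function. The upper bound is attained by a method that solves conic subproblems. In particular, a slope constant decaying as a power of $\kappa$, like the ones known for Frank-Wolfe variants, cannot be avoided by methods with chains of length $O(n)$.
\end{abstract}

\section{Introduction}
Projection-free methods minimize a smooth function on a convex set by moving along feasible directions. Such a direction is useful if it is steep and if it allows a long step, and the two requirements compete. The Frank-Wolfe (FW) method \cite{FW} can always take a long step, but its directions can be almost orthogonal to the gradient. Its variants with away, pairwise and in face directions (AFW, PFW and FDFW, see \cite{FGM}, \cite{LJ}) have better slopes on polytopes, at the price of ``short steps'', which are stopped by feasibility before making significant progress.

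Rinaldi and Zeffiro \cite{RZ20} separated the two issues (see also \cite{BRZ}, \cite{RZ23}). They require every direction to have at least a fraction $\tau$ of the steepest feasible slope, and they group consecutive short steps in a Short Step Chain (SSC) with a frozen gradient. The resulting rates, counted in chains, are those of the projected gradient method up to a function of $\tau$. On an $n$-dimensional polytope their FDFW has chains of at most $n+1$ steps, but the guaranteed slope is only $\tau=1/(2\kappa)$. Here $\kappa$ is the ratio of the diameter to the pyramidal width, which can be exponentially large \cite{RS} and is not bounded by any function of the number of variables and constraints. Steepest feasible descent has instead $\tau=1$, and can need exponentially many steps \cite{MPZ}. The conclusions of \cite{RZ20} single out the trade-off between slope and stepsize as the central difficulty of these methods. It is then natural to ask whether some choice of directions gives both a slope independent of the conditioning and chains of polynomial length.

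In this paper, we show that no such choice exists, and we compute the trade-off. For every $\tau\in(0,1]$ and even $n$ we give a polytope in $\R^n$, defined by $3n+1$ inequalities, and a starting point from which every method with slope constant $\tau$ needs $2^n$ steps to halve the error (Theorem \ref{t:facets}). The objective can be linear or a squared Euclidean distance, and in the second case the first chain alone has $2^n$ short steps. The bound concerns all feasible sequences satisfying the slope condition, so the method may use memory, randomness and unlimited computation. In fixed dimension, with $m$ inequalities, the worst case number of steps for linear objectives is $\Theta(m^{\lfloor n/2\rfloor})$, with constants independent of $\tau$. Thus relaxing steepest descent to an arbitrarily small slope does not improve its worst case order. Preconditioning does not remove the obstruction: for each $\tau$, a single polytope with $O(n^2)$ inequalities has an exponentially hard linear objective in every norm (Theorem \ref{t:norm}).

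These polytopes depend on $\tau$ and are badly conditioned, and our second main result measures exactly the role of the conditioning. For $n\geq3$, $\kappa\geq n^2$ and $\tau\leq1/2$, the worst case chain length of the best method is
\begin{equation}\label{eq:law}
\Theta\left(n\left(1+\frac{\log\kappa}{\log(1/\tau)}\right)\right),
\end{equation}
with absolute constants (Theorem \ref{t:law}). The FDFW is therefore optimal at one end of the trade-off, and every method with chains of length $O(n)$ has $\tau\leq\kappa^{-\Omega(1)}$ in the worst case. The method attaining the upper bound in \eqref{eq:law} solves conic subproblems, and we do not claim that it is projection-free. It also shows that for $\tau\le 1/2$ an exponential bound on polytopes requires coefficients of exponential bit length. With second order cone constraints we obtain an exponential bound using only the coefficients $0,1,2$ (Proposition \ref{p:curved}).

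Most exponential lower bounds for descent on polytopes concern paths along edges. This is the case for steepest edge and shadow pivot rules \cite{AZ}, \cite{Bl}, \cite{GS}, and for the recent result on all coherent monotone paths in \cite{BX}. The bound in \cite{BDHM} covers every pivot rule of the active set method, for the maximization of a convex quadratic. Paths leaving the edges are studied in \cite{MPZ} and \cite{MGP}, but only for exact steepest descent and projection curves. Closest in spirit to our work is \cite{ABGJ}, where polytopes with coefficients of exponential bit length force exponentially many segments on every polygonal curve close to the central path. A slope condition does not keep the iterates close to a given curve: for small $\tau$ it allows almost a half-space of directions in the interior, and jumps between distant faces. We are not aware of previous lower bounds for this class. Our construction with few facets adapts the folding idea of Ben-Tal and Nemirovski \cite{BN} to widely separated scales, as used in \cite{ABGJ}. Lifts of polygons with $\Theta(m^{\lfloor n/2\rfloor})$ vertices appear in \cite{AZ}, and lifts of a discretized parabola in \cite{BDHM}. Our upper bound combines a geometric decrease of the slope with a count of the scales where the slope can lie, a scheme familiar from minimum mean cycle canceling \cite{GT}.

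The paper is organized as follows. Section 2 fixes the notation. Section 3 recalls the slope condition and the SSC, and defines the quantity that we estimate. Section 4 contains the upper bounds. In Section 5 we prove an abstract lower bound, which is applied to several feasible sets in Section 6. Some elementary and technical proofs are collected in the appendix.

\section{Notation and preliminaries}\label{s:prel}
We consider the problem
\begin{equation}\label{eq:pb}
f^*=\min\{f(x)\ |\ x\in\OM\},
\end{equation}
where $\OM\subset\R^n$ is compact and convex with diameter $D>0$, and $f$ has an $L$-Lipschitz gradient. The norm is Euclidean unless we say otherwise, and $\n{\cdot}_*$ is the dual norm. We write $[i:j]=\{i,\dots,j\}$ and $\hat d=d/\n{d}$. The tangent and normal cones at $x$ are $T_\OM(x)$ and $N_\OM(x)$, and $\F(x)$ is the minimal face of $\OM$ containing $x$.

The vector $g$ always plays the role of a negative gradient, so that $\s{g}{\cdot}$ is to be maximized. We set $\gap(x)=\max_{y\in\OM}\s{g}{y-x}$, and we define the steepest feasible slope as
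\begin{equation}\label{eq:pi}
\pi_x(g)=\max\left\{0,\ \sup_{y\in\OM\setminus\{x\}}\frac{\s{g}{y-x}}{\n{y-x}}\right\}.
\end{equation}
This definition makes sense in every norm, and it gives $|\pi_x(g)-\pi_x(g')|\leq\n{g-g'}_*$. The point $x$ is a maximizer of $\s{g}{\cdot}$ if and only if $\pi_x(g)=0$. In the Euclidean case $\pi_x(g)$ is the norm of the projection of $g$ on $T_\OM(x)$, and it equals $\dist(g,N_\OM(x))$ \cite[Proposition 2.2]{RZ20}.

Let now $\OM$ be a polytope with vertex set $V$. By \cite{PR}, the pyramidal width of \cite{LJ} is
\begin{equation}\label{eq:pw}
\PWidth(\OM)=\min_F\ \dist\big(F,\conv(V\setminus F)\big),
\end{equation}
with $F$ ranging over the nonempty proper faces. We take \eqref{eq:pw} as a definition, and we set $\kappa(\OM)=D/\PWidth(\OM)$. If $\OM=\{x\ |\ \s{a_i}{x}\leq c_i,\ i\in[1:m]\}$ with $\n{a_i}=1$, we also use the parameter of \cite{BR}
\begin{equation}\label{eq:theta}
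\theta=\min\big\{\dist(a_i,\spn\{a_j\}_{j\in J})\ \big|\ J\subset[1:m],\ a_i\notin\spn\{a_j\}_{j\in J}\big\},
\end{equation}
which does not depend on the right hand sides $c_i$.

The next two properties are known (see \cite{LJ}, \cite{PR}, \cite[Lemma 3.1]{RZ23} for the first; the second is the classical finiteness argument for steepest descent). Short proofs are given in Section \ref{a:elem}.

\begin{proposition}\label{p:pw}
If $x$ is a convex combination with positive weights of the vertices in $S\subset V$, then
$$\PWidth(\OM)\,\pi_x(g)\leq\max_{v\in S}\gap(v).$$
\end{proposition}

\begin{proposition}\label{p:steepest}
On a polytope, maximal feasible steps along the projection of $g$ on the tangent cone reach a maximizer of $\s{g}{\cdot}$ in a number of steps bounded by the number of faces.
\end{proposition}

\section{Sufficient slope condition and short step chains}\label{s:def}
We say that the step from $x\in\OM$ to $y\in\OM$ is \emph{$\tau$-steep for $g$} if
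\begin{equation}\label{eq:steep}
\s{g}{y-x}\geq\tau\,\pi_x(g)\,\n{y-x}.
\end{equation}
As in \cite{RZ20}, a method $\A$ associates to $(x,g)$ a set $\A(x,g)$ of directions, equal to $\{0\}$ if $\pi_x(g)=0$ and not containing $0$ otherwise. Each direction $d\ne0$ comes with a maximal stepsize $\alpha_{\max}>0$ such that $x+\alpha_{\max}d\in\OM$, and a step is \emph{short} if it uses this stepsize. The sufficient slope condition $\SB_\A(\OM)\geq\tau$ means that $\s{g}{d}\geq\tau\pi_x(g)\n{d}$ for all $x$, $g$ and $d\in\A(x,g)$. Every step of such a method is $\tau$-steep, whatever the stepsize.

The SSC procedure of \cite[Section 4.2]{RZ20} is recalled in Table \ref{tab:ssc}. It runs $\A$ with a fixed $g$ until it reaches a maximizer or is stopped by the trust region
\begin{equation}\label{eq:tr}
\mathcal{B}_j=\left\{z\in\R^n\ \middle|\ L\n{z-\bar x}^2\leq\s{g}{z-\bar x},\ \ L\n{z-\bar x}\leq\s{g}{\hat d_j}\right\}.
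\end{equation}
The basic outer iteration for Problem \eqref{eq:pb} is $x_{k+1}=\textnormal{SSC}(x_k,-\nabla f(x_k))$.

\begin{table}[h]
\caption{SSC$(\bar x,g)$}\label{tab:ssc}
\centering
\begin{tabular}{l}
\hline\noalign{\smallskip}
\textbf{Initialization.} $y_0=\bar x$, $j=0$.\\
1. Choose $d_j\in\A(y_j,g)$, with maximal stepsize $\alpha^{(j)}_{\max}$. If $d_j=0$, \textbf{return} $y_j$.\\
2. Let $\beta_j=\max\{\beta\geq0\ |\ y_j+\beta d_j\in\mathcal{B}_j\}$ if $y_j\in\mathcal{B}_j$, and $\beta_j=0$ otherwise.\\
3. Let $y_{j+1}=y_j+\min(\alpha^{(j)}_{\max},\beta_j)\,d_j$. If $\beta_j\leq\alpha^{(j)}_{\max}$, \textbf{return} $y_{j+1}$.\\
4. Increase $j$ by one and repeat from Step 1.\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

To compare all the methods with a given slope constant we introduce the following quantity.

\begin{definition}
The \emph{step number} $\SN(\OM,\tau)\in\mathbb{N}\cup\{\infty\}$ is the supremum, over $x_0\in\OM$ and $g\in\R^n$, of the least number of steps, all $\tau$-steep for $g$, leading from $x_0$ to a maximizer of $\s{g}{\cdot}$.
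\end{definition}

The step number is non decreasing in $\tau$. By Proposition \ref{p:steepest} and the Upper Bound Theorem \cite{Mc}, a polytope in $\R^n$ defined by $m$ inequalities satisfies
\begin{equation}\label{eq:ubt}
\SN(\OM,\tau)\leq\SN(\OM,1)\leq C_n\,m^{\lfloor n/2\rfloor}\qquad\text{for every }\tau\in(0,1],
\end{equation}
with $C_n$ depending only on $n$.

\section{First order methods with short chains}\label{s:upper}
In this section, we define a method that multiplies the steepest slope by at most $\tau$ at every short step. We then show that on a polytope the steepest slope can only lie in $n$ intervals of controlled size.

\subsection{A method contracting the steepest slope}
Fix $\tau\in(0,1)$. When $\pi_x(g)>0$, the method $\mathcal{C}_\tau$ selects $d=y-x$ and $\alpha_{\max}=1$, where
\begin{equation}\label{eq:cone}
y\in\argmax\big\{\s{g}{z}\ \big|\ z\in\OM,\ \s{g}{z-x}\geq\tau\pi_x(g)\n{z-x}\big\}.
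\end{equation}
We have $y\neq x$ because $\tau<1$, and clearly $\SB_{\mathcal{C}_\tau}(\OM)\geq\tau$.

\begin{lemma}\label{l:contract}
The point $y$ in \eqref{eq:cone} satisfies $\pi_y(g)\leq\tau\pi_x(g)$.
\end{lemma}
\begin{proof}
Otherwise some $z\in\OM$ satisfies $\s{g}{z-y}>\tau\pi_x(g)\n{z-y}$. Then $\s{g}{z}>\s{g}{y}$ and
$$\s{g}{z-x}\geq\tau\pi_x(g)\big(\n{z-y}+\n{y-x}\big)\geq\tau\pi_x(g)\n{z-x},$$
against the choice of $y$.
\end{proof}

In particular, on every compact convex set, after $k$ short steps of $\mathcal{C}_\tau$ we have
\begin{equation}\label{eq:geom}
\gap(x_k)\leq D\,\pi_{x_k}(g)\leq\tau^kD\n{g}.
\end{equation}

\subsection{Length of the chains on polytopes}
The smallest positive value of $\pi_x(g)/\n{g}$ can be arbitrarily small even on a fixed polytope. The next lemma allows us to get a bound independent of $g$.

\begin{lemma}\label{l:windows}
Let $\OM\subset\R^n$ be a polytope and $g\in\R^n$. For both $\chi=\kappa(\OM)$ and $\chi=n/\theta$, the positive values of $x\mapsto\pi_x(g)$ are covered by at most $n$ intervals of the form $[c,\chi c]$.
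\end{lemma}
\begin{proof}
\textbf{Case 1:} $\chi=\kappa(\OM)$. For $\sigma\geq0$ let $V_\sigma=\{v\in V\ |\ \gap(v)\leq\sigma\}$, and let $E_\sigma$ be the smallest face containing $V_\sigma$. These faces increase with $\sigma$, starting from the optimal face $E_0$. Hence there are $r\leq n$ distinct ones besides $E_0$. Let $0<\sigma_1<\dots<\sigma_r$ be the smallest thresholds giving them.

Let $\pi_x(g)>0$, let $v$ be a vertex of $\F(x)$ with largest gap, and let $\sigma=\gap(v)>0$. Then $\F(x)\subset E_\sigma\neq E_0$, so that $E_\sigma=E_{\sigma_i}$ for some $\sigma_i\leq\sigma$. If $x^*$ is a maximizer, both $x^*-x$ and $x-v$ belong to $T_\OM(x)$, and so does their sum $x^*-v$. Thus $\pi_x(g)\geq\sigma/D\geq\sigma_i/D$. On the other hand, the barycenter $x'$ of $V_{\sigma_i}$ has $\F(x')=E_{\sigma_i}\ni x$. Therefore
$$\pi_x(g)\leq\pi_{x'}(g)\leq\frac{\sigma_i}{\PWidth(\OM)},$$
where we used $T_\OM(x)\subset T_\OM(x')$ in the first inequality and Proposition \ref{p:pw} in the second.

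\textbf{Case 2:} $\chi=n/\theta$. Fix a maximizer $x^*$. By Carath\'eodory's theorem $g=\sum_{i\in I}\lambda_ia_i$, with $|I|\leq n$, $\lambda_i>0$ and the constraints in $I$ active at $x^*$. If $\pi_x(g)>0$, some constraint in $I$ is inactive at $x$. Let $i$ be such a constraint with the largest multiplier. Dropping the inactive terms from the sum gives a vector in $N_\OM(x)$, so that $\pi_x(g)\leq n\lambda_i$. The polyhedron
$$\big\{d\ \big|\ \s{a_j}{d}\leq0\text{ for }j\text{ active at }x,\ \ \s{a_j}{d}\geq0\text{ for }j\in I,\ \ \s{a_i}{d}=1\big\}$$
is nonempty, since it contains a positive multiple of $x^*-x$. A minimal face of it is an affine space $\{d\ |\ \s{a_i}{d}=1,\ \s{a_j}{d}=0\text{ for }j\in J\}$ for some $J$. The point $d$ of least norm in this space has $\n{d}=1/\dist(a_i,\spn\{a_j\}_{j\in J})\leq1/\theta$. Since $d\in T_\OM(x)$ and $\s{g}{d}\geq\lambda_i$, we conclude that $\pi_x(g)\in[\theta\lambda_i,n\lambda_i]$.
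\end{proof}

\begin{proposition}\label{p:upper}
Let $\OM\subset\R^n$ be a polytope, $\tau\in(0,1)$ and $\chi=\min(\kappa(\OM),n/\theta)$. Then
\begin{equation}\label{eq:upper}
\SN(\OM,\tau)\leq n\left(1+\left\lfloor\frac{\log\chi}{\log(1/\tau)}\right\rfloor\right).
\end{equation}
The same bound holds for the number of steps in every SSC run with $\mathcal{C}_\tau$.
\end{proposition}
\begin{proof}
Consider consecutive short steps of $\mathcal{C}_\tau$. By Lemma \ref{l:contract}, an interval $[c,\chi c]$ contains the steepest slopes of at most $1+\lfloor\log\chi/\log(1/\tau)\rfloor$ iterates. By Lemma \ref{l:windows}, the right hand side of \eqref{eq:upper} then bounds the number of iterates that are not maximizers. In an SSC all the steps but the last are short, and each of them starts from such an iterate.
\end{proof}

\begin{remark}\label{r:bits}
For an integer constraint matrix with subdeterminants at most $\Delta$ in absolute value we have $1/\theta\leq n\Delta^2$ \cite{BR}. Thus $\SN(\OM,1/2)\leq n(1+2\log_2n)$ for totally unimodular constraints, whatever the right hand sides. In general, $\SN(\OM,1/2)$ is bounded by a polynomial in the bit length of the constraint matrix.
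\end{remark}

\section{Lower bounds under a square root growth condition}\label{s:lower}
In this section, we give an abstract condition under which all steep sequences are slow. Assume that the best gain available within distance $r$ from $x_0$ is of order $\sqrt r$, over many scales. Then the steepest slope is at least of order $1/\sqrt r$ at \emph{every} feasible point at distance $r$. A steep step from there to a distance $r'\gg r$ must gain about $\tau r'/\sqrt r$, and it cannot gain more than about $\sqrt{r'}$. Hence $r'\lesssim r/\tau^2$, whichever faces the step crosses. We only need the growth to be attained at a discrete set of scales.

\begin{definition}\label{d:ladder}
Fix a norm on $\R^n$, $\tau\in(0,1]$ and $N\geq1$. A \emph{$(\tau,N)$-ladder} in $\OM$ consists of a vector $g$ and points $x_0,z_0,\dots,z_{N-1}\in\OM$ such that, for some $A,B>0$ and $q\geq12A^2B/\tau$,
\begin{align}
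&\s{g}{y-x_0}\leq A\n{y-x_0}^{1/2}&&\text{for every }y\in\OM,\tag{L1}\label{L1}\\
&\s{g}{z_j-x_0}\geq q^j,\qquad\n{z_j-x_0}\leq Bq^{2j}&&\text{for every }j\in[0:N-1].\tag{L2}\label{L2}
\end{align}
\end{definition}

The two conditions imply $A^2B\geq1$, and hence $q\geq12$.

\begin{proposition}\label{p:key}
Consider a $(\tau,N)$-ladder for an arbitrary norm, and let $\eta=\tau/(20Bq^N)$. Let $x_0,\dots,x_K\in\OM$ with $K<N$. Assume that for every $k<K$ the step from $x_k$ to $x_{k+1}$ is $\tau$-steep for some $g_k$ with $\n{g_k-g}_*\leq\eta$. Then
\begin{equation}\label{eq:key}
\s{g}{x_k-x_0}\leq\frac{q^k}{3},\qquad\pi_{x_k}(g)\geq\frac{3}{5Bq^k}\qquad\text{for every }k\in[0:K].
\end{equation}
In particular $\gap(x_K)\geq\frac23\gap(x_0)>0$, and $\SN(\OM,\tau)\geq N$.
\end{proposition}
\begin{proof}
Dividing the norm by $B$ preserves steepness, replaces $A$ with $A\sqrt B$, and multiplies slopes and dual norms by $B$. We can thus assume $B=1$ and $A\geq1$. Let $r_k=\n{x_k-x_0}$ and $t_k=\s{g}{x_k-x_0}$. We prove by induction that
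\begin{equation}\label{eq:ind}
t_k\geq0,\qquad A\sqrt{r_k}\leq q^k/3,
\end{equation}
which is trivial for $k=0$. If \eqref{eq:ind} holds, then $t_k\leq q^k/3$ by \eqref{L1}, and $r_k\leq q^{2k}/9$. By \eqref{L2},
\begin{equation}\label{eq:slope}
\pi_{x_k}(g)\geq\frac{\s{g}{z_k-x_k}}{\n{z_k-x_k}}\geq\frac{2q^k/3}{10q^{2k}/9}=\frac{3}{5q^k}.
\end{equation}
Thus \eqref{eq:ind} implies \eqref{eq:key}. For $k<K$ and $d=x_{k+1}-x_k$ we have
\begin{equation}\label{eq:gain}
t_{k+1}-t_k\geq\big(\tau\pi_{x_k}(g_k)-\eta\big)\n{d}\geq\big(\tau\pi_{x_k}(g)-2\eta\big)\n{d}\geq\frac{\tau}{2q^k}\n{d},
\end{equation}
where we used \eqref{eq:steep} in the first inequality, the Lipschitz property of $\pi_{x_k}$ in the second and \eqref{eq:slope} in the third. Hence $t_{k+1}\geq0$. If $r_{k+1}\leq2r_k$, the second part of \eqref{eq:ind} follows from $q\geq\sqrt2$. Otherwise $\n{d}\geq r_{k+1}/2>0$, and by \eqref{eq:gain} and \eqref{L1}
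$$\frac{\tau r_{k+1}}{4q^k}\leq t_{k+1}\leq A\sqrt{r_{k+1}}.$$
Then $A\sqrt{r_{k+1}}\leq4A^2q^k/\tau\leq q^{k+1}/3$, and the induction is complete. The last claims follow from $\gap(x_0)\geq q^{N-1}$.
\end{proof}

We now transfer the bound to a perfectly conditioned objective, for methods with or without the SSC.

\begin{corollary}\label{c:ssc}
Assume that $\OM$ has a $(\tau,N)$-ladder for the Euclidean norm. Let $\lambda\geq\max(D/\eta,2D^2)$ and $f(x)=\frac12\n{x-x_0-\lambda g}^2$.
\begin{enumerate}
\item If $\{x_k\}\subset\OM$ starts from $x_0$ and its $k$-th step is $\tau$-steep for $-\nabla f(\xi_k)$, with $\xi_k\in\OM$ arbitrary, then
$$f(x_k)-f^*>\tfrac12\big(f(x_0)-f^*\big)\qquad\text{for every }k<N.$$
\item For every method with $\SB_\A(\OM)\geq\tau$, the run $\textnormal{SSC}(x_0,-\nabla f(x_0))$ with $L=1$ contains at least $N$ short steps.
\end{enumerate}
\end{corollary}
\begin{proof}
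1. The vectors $g_k=-\nabla f(\xi_k)/\lambda$ satisfy $\n{g_k-g}\leq D/\lambda\leq\eta$, so that Proposition \ref{p:key} applies. Since $f(x_0)-f(x)=\lambda\s{g}{x-x_0}-\frac12\n{x-x_0}^2$, for $k<N$ we get
$$f(x_0)-f(x_k)\leq\tfrac13\lambda q^{N-1},\qquad f(x_0)-f^*\geq\lambda q^{N-1}-\tfrac12D^2\geq\tfrac34\lambda q^{N-1},$$
where we evaluated $f$ at $z_{N-1}$ for the second bound. The decrease is at most $4/9$ of the initial error.

2. We have $-\nabla f(x_0)=\lambda g$. Assume that the procedure reaches Step 1 with index $j<N$. By \eqref{eq:key}, for every $i\leq j$ we have $d_i\neq0$ and
$$\s{\lambda g}{\hat d_i}\geq\lambda\tau\pi_{y_i}(g)\geq12\lambda\eta\geq12D.$$
Summing along the path, every $z=y_j+\beta d_j$ with $\beta\geq0$ satisfies $\s{\lambda g}{z-x_0}\geq12D\n{z-x_0}$. By \eqref{eq:tr}, every such $z$ within distance $12D$ from $x_0$ belongs to $\mathcal{B}_j$. Therefore $\beta_j\n{d_j}\geq11D>\alpha^{(j)}_{\max}\n{d_j}$. The step is short, and the procedure continues with index $j+1$.
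\end{proof}

The choice $\xi_k=x_k$ in the first point covers methods that update the gradient at every step. Taking as $\xi_k$ the starting point of the current chain covers the inner steps of consecutive SSC runs.

\section{Analysis of some feasible sets}\label{s:examples}
Here, we construct ladders in several classes of sets. By Section \ref{s:lower}, a Euclidean $(\tau,N)$-ladder gives the lower bound $N$ for the step number, for the length of one SSC run, and for the number of steps needed to halve the error.

\subsection{Arbitrary polytopes}
We first show that the bound of $n+1$ steps proved for the FDFW in \cite[Proposition 6.2]{RZ20} is optimal up to one step on every polytope, among the methods with a positive slope constant.

\begin{proposition}\label{p:every}
Every $n$-dimensional polytope $\OM\subset\R^n$ has a $(\tau,n)$-ladder for every $\tau\in(0,1]$. In particular, $\SN(\OM,\tau)=n$ for $\tau<1/\kappa(\OM)$.
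\end{proposition}
\begin{proof}
After a translation, there are faces $\OM=F_0\supset F_1\supset\dots\supset F_n=\{0\}$ with $\dim F_i=n-i$. For $i\in[0:n-1]$ choose $v_i\in F_i\setminus F_{i+1}$ and a linear function $\ell_i$, non negative on $\OM$ and zero on $F_{i+1}$, with $\ell_i(v_i)=1$. Then $\ell_i(v_j)=0$ for $j>i$. Let $C\geq1$ bound all the numbers $\n{v_j}$, $\n{\nabla\ell_i}$ and $\ell_i(v_j)$. Let $q=768C^3/\tau$, $\varepsilon=1/(nq^{2n})$, and
$$x_0=\varepsilon\sum_{j=0}^{n-1}q^{2j}v_j,\qquad z_j=x_0-\varepsilon q^{2j}v_j,\qquad\s{g}{y}=-\frac1\varepsilon\sum_{i=0}^{n-1}q^{-i}\ell_i(y).$$
These points are feasible, and \eqref{L2} holds with $B=\varepsilon C$. For $y\in\OM$ and $r=\n{y-x_0}$, the difference $\ell_i(x_0)-\ell_i(y)$ is bounded both by $Cr$ and by $\ell_i(x_0)\leq2\varepsilon Cq^{2i}$. Thus
$$\s{g}{y-x_0}\leq2C\sum_{i=0}^{n-1}\min\left(q^i,\frac{r}{\varepsilon q^i}\right)\leq8C\sqrt{r/\varepsilon},$$
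where we summed separately the two geometric series with $q^i\leq\sqrt{r/\varepsilon}$ and $q^i>\sqrt{r/\varepsilon}$. Then \eqref{L1} holds with $A=8C/\sqrt\varepsilon$, and $12A^2B/\tau=q$. The last claim follows from Propositions \ref{p:upper} and \ref{p:key}.
\end{proof}

\subsection{Polytopes with few facets}\label{s:fold}
A planar ladder is given by the polygon inscribed in the parabola $t^2=u$ with vertices $(0,0)$ and $(q^{2j},q^j)$. We now approximate it with the projection of a polytope with far fewer facets. Since $q$ can be chosen last, we can afford to lose any factor independent of $q$.

Fix an integer $b\geq2$ and $Q>1$. For $i\in[0:b]$ let
$$\varphi_i(u,w)=Q^{-\lceil i/2\rceil}u+Q^{\lfloor i/2\rfloor}w,$$
where the term in $w$ is omitted for $i=0$ and the term in $u$ is omitted for $i=b$. We say that $(u',w')$ is a \emph{$Q$-fold} of $(u,w)$ if the following $b+2$ linear inequalities hold:
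\begin{equation}\label{eq:fold}
u'\leq\varphi_i(u,w)\ \text{ for even }i,\qquad w'\leq\varphi_i(u,w)\ \text{ for odd }i,\qquad w'\leq u'.
\end{equation}
A fold divides the range of $\log(u/w)$ by $b$ while essentially preserving the product $uw$. The proof of the next lemma is in Section \ref{a:fold}.

\begin{lemma}\label{l:fold}
\begin{enumerate}
\item If $(u',w')$ is a $Q$-fold of $(u,w)$ and $u',w'\geq0$, then $u\geq u'$, $w\geq0$ and $u'w'\leq4uw$.
\item If $w>0$ and $\rho=u/w\in[1,Q^b]$, there is a $Q$-fold with $u',w'>0$, $u'w'=uw$ and $u'/w'\in[1,Q]$. Moreover, $u'/w'$ is $\rho$ or $1/\rho$ times an integer power of $Q$.
\end{enumerate}
\end{lemma}

Given integers $h\geq1$ and $b,q\geq2$, let $N=b^h$ and $Q_l=q^{2b^{h-l}}$. Let $\mathcal{K}\subset\R^3$ be the cone generated by $(0,0,1)$ and by the vectors $(q^{2a},q^a,1)$ for $a\in[0:b]$. It has $b+2$ facets. We define $P(h,b,q)$ as the set of the points $y=(u_1,u_2,w_2,\dots,u_h,w_h,t)\in\R^{2h}$ such that, with $w_1=1$,
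\begin{equation}\label{eq:P}
u_1\leq q^{2N},\qquad(u_{l+1},w_{l+1})\text{ is a $Q_l$-fold of }(u_l,w_l)\text{ for }l\in[1:h-1],\qquad(u_h,t,w_h)\in\mathcal{K}.
\end{equation}
This is a system of $h(b+2)+1$ linear inequalities.

\begin{lemma}\label{l:P}
The set $P(h,b,q)$ is a polytope containing the origin, and its points satisfy
\begin{equation}\label{eq:Pprop}
0\leq y_i\leq y_1=u_1\ \text{ for every }i,\qquad t^2\leq4^{h-1}u_1.
\end{equation}
For every $j\in[0:N]$ it contains a point $z_j$ with $u_1=q^{2j}$ and $t=q^j$.
\end{lemma}
\begin{proof}
The origin satisfies \eqref{eq:P}. The generators of $\mathcal{K}$, and hence all its points, lie in the convex cone $\{(u,t,w)\geq0\ |\ t^2\leq uw,\ t\leq u\}$. Applying the first part of Lemma \ref{l:fold} for $l=h-1,\dots,1$, we see that all the variables are non negative, that $t\leq u_h\leq\dots\leq u_1$, and that $t^2\leq u_hw_h\leq4^{h-1}u_1$. Since $w_l\leq u_l$ for $l\geq2$, this proves \eqref{eq:Pprop} and boundedness.

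To define $z_j$, start from $(u_1,w_1)=(q^{2j},1)$ and apply the second part of Lemma \ref{l:fold} for $l=1,\dots,h-1$. Since $Q_1^b=q^{2N}$ and $Q_{l+1}^b=Q_l$, by induction $u_l/w_l$ is a power of $q^2$ in $[1,Q_l^b]$, and $u_lw_l=q^{2j}$. In particular $u_h/w_h=q^{2a}$ with $a\in[0:b]$. For $t=q^aw_h=\sqrt{u_hw_h}=q^j$, the vector $(u_h,t,w_h)$ is a multiple of a generator of $\mathcal{K}$.
\end{proof}

We can now prove the exponential lower bound.

\begin{theorem}\label{t:facets}
Let $\tau\in(0,1]$.
\begin{enumerate}
\item For every even $n\ge2$, there is a polytope in $\R^n$ defined by $3n+1$ inequalities with a $(\tau,2^n)$-ladder. From its point $x_0$, every method with slope constant $\tau$ needs at least $2^n$ steps to halve the error of the linear objective $-\s{g}{\cdot}$, or of the squared distance in Corollary \ref{c:ssc}. For the latter, the first SSC run has at least $2^n$ short steps.
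\item For $n\geq2$ and $m\geq2n+3$, the maximum of $\SN(\OM,\tau)$ over the polytopes in $\R^n$ defined by at most $m$ inequalities lies between $(m/(2n))^{\lfloor n/2\rfloor}$ and $C_nm^{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $P(h,b,q)$ take $x_0=0$ and $\s{g}{y}=t$. By \eqref{eq:Pprop} we have $u_1\leq\n{y}\leq\sqrt{2h}\,u_1$. Thus Lemma \ref{l:P} gives \eqref{L1} with $A=2^{h-1}$ and \eqref{L2} with $B=\sqrt{2h}$. Neither constant depends on $q$, so that for $q=\lceil12A^2B/\tau\rceil$ we have a $(\tau,b^h)$-ladder.

The first point follows with $h=n/2$ and $b=4$, by Proposition \ref{p:key} and Corollary \ref{c:ssc}. For the second, take $h=\lfloor n/2\rfloor$ and $b=\lfloor(m-3)/h\rfloor-2\geq2$. Then $P(h,b,q)$ is defined by at most $m-2$ inequalities, and for odd $n$ we take its product with a segment, which preserves the ladder. Finally, $m/h\leq b+6\leq4b$ gives $b\geq m/(2n)$. The upper bound is \eqref{eq:ubt}.
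\end{proof}

The coefficients in \eqref{eq:P} have bit length $O(b^h\log q)$. By Remark \ref{r:bits}, for $\tau\leq1/2$ an exponential bit length cannot be avoided in the first point.

\subsection{Product domains and the pyramidal width}
We now show that \eqref{eq:upper} is tight up to an absolute constant. Near the apex of a pyramid there are copies of its base at all small scales. In a product of pyramids we can therefore use a different range of scales in each factor, so that the lengths of the ladders add up while the conditioning barely changes.

\begin{lemma}\label{l:prod}
Let $n\geq3$, $b\geq2$, $\tau\in(0,1]$ and $q=\lceil1944/\tau\rceil$. There is an $n$-dimensional polytope with $\kappa(\OM)\leq9nq^{6b}$ that has a $(\tau,\lfloor n/3\rfloor b)$-ladder.
\end{lemma}
\begin{proof}
Let $k=\lfloor n/3\rfloor$ and $R=q^b$. In coordinates $(u,t,w)$, let $\Pi\subset\R^3$ be the pyramid with apex $0$ and base vertices
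$$v=(0,0,R^2),\qquad v_a=(q^{2a},q^a,R^2)\ \text{ for }a\in[0:b-1].$$
We set $\OM'=\Pi^k\times[0,1]^{n-3k}$ and $\OM=R^{2k}\OM'$.

We first bound $\kappa(\OM)=\kappa(\OM')$. The vertices of $\OM'$ are integer points of $[0,R^2]^n$. Every facet of $\Pi$ has an integer normal of norm at most $3R^4$, given by the cross product of two differences of vertices. Every nonempty proper face of $\Pi$ is the intersection of at most three facets. Summing the corresponding slacks over all the factors, for every nonempty proper face $F$ of $\OM'$ we get an affine function that vanishes on $F$, is at least $1$ at the other vertices, and has a gradient of norm at most $9\sqrt nR^4$. By \eqref{eq:pw}, $\PWidth(\OM')\geq1/(9\sqrt nR^4)$. The diameter is at most $\sqrt nR^2$, and thus $\kappa(\OM)\leq9nR^6$.

Let now $\ell(u,t,w)=t-w/R$. The cone generated by $\Pi$ consists of non negative vectors with $\ell\leq0$ and $R^2t^2\leq uw$. We claim that for $y$ in this cone, $\mu>0$ and $r\geq\n{y-\mu v}$,
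\begin{equation}\label{eq:block}
\ell(y)-\ell(\mu v)=t+\frac{\mu R^2-w}{R}\leq\min\big(\mu R,\ 2r,\ 3\sqrt{\mu r}\big).
\end{equation}
The first bound follows from $\ell(y)\leq0$, and the second from $t\leq r$ and $|w-\mu R^2|\leq r$. If $r\geq\mu R^2$, the third follows from the first. Otherwise $w\leq2\mu R^2$ and $u\leq r$ give $t\leq\sqrt{2\mu r}$, while $r/R\leq\sqrt{\mu r}$.

Denote with $y_{(0)},\dots,y_{(k-1)}$ the three dimensional blocks of $y$. Let $x_0$ have blocks $R^{2i}v$ and remaining coordinates zero, and let $\s{g}{y}=\sum_iR^{-i}\ell(y_{(i)})$. For $y\in\OM$ and $r=\n{y-x_0}$, by \eqref{eq:block} with $\mu=R^{2i}$,
$$\s{g}{y-x_0}\leq\sum_{i=0}^{k-1}\min\left(R^{i+1},\ \frac{2r}{R^i},\ 3\sqrt r\right)\leq9\sqrt r.$$
Indeed, the indices with $R^{i+1}\leq\sqrt r$ contribute at most $2\sqrt r$, those with $R^i\geq\sqrt r$ contribute at most $4\sqrt r$, and at most one index remains. This is \eqref{L1} with $A=9$. For $j=ib+a$ with $i\in[0:k-1]$ and $a\in[0:b-1]$, let $z_j$ be obtained from $x_0$ by replacing block $i$ with $R^{2i}v_a$. Then $\s{g}{z_j-x_0}=R^iq^a=q^j$ and $\n{z_j-x_0}\leq2q^{2j}$. This is \eqref{L2} with $B=2$, and $12A^2B=1944$.
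\end{proof}

\begin{theorem}\label{t:law}
Let $n\geq3$, $\kappa\geq n^2$, $\tau\in(0,1/2]$ and $X=\log\kappa/\log(1/\tau)$. Then
$$\frac{n(1+X)}{1500}\leq\max\big\{\SN(\OM,\tau)\ \big|\ \OM\subset\R^n\text{ is an $n$-dimensional polytope},\ \kappa(\OM)\leq\kappa\big\}\leq n(1+X).$$
The lower bound is realized by a ladder, and the upper bound holds for every SSC run with $\mathcal{C}_\tau$.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{p:upper}. If $X<576$, we apply Proposition \ref{p:every} to the unit cube. Summing slacks as in Lemma \ref{l:prod} gives $\kappa([0,1]^n)\leq n$, and the ladder has length $n\geq n(1+X)/577$.

If $X\geq576$, we apply Lemma \ref{l:prod} with $b=\lfloor X/144\rfloor-1\geq X/288\geq2$. Since $q\leq2^{11}/\tau\leq\tau^{-12}$,
$$\kappa(\OM)\leq9nq^{6b}\leq n\,q^{6(b+1)}\leq n\,\tau^{-X/2}=n\sqrt\kappa\leq\kappa.$$
The ladder has length $\lfloor n/3\rfloor b\geq nX/1440\geq n(1+X)/1500$, where we used $\lfloor n/3\rfloor\geq n/5$.
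\end{proof}

Together with Corollary \ref{c:ssc}, this shows that a power of $\kappa$ must appear in the slope constant of any method with chains of linear length.

\begin{corollary}
Let $n\geq3$, $\kappa\geq n^2$ and $\tau\in(0,1/2]$. Assume that on every $n$-dimensional polytope with $\kappa(\OM)\leq\kappa$ some method has $\SB_\A(\OM)\geq\tau$ and does at most $Cn$ short steps in every SSC run. Then $\tau\leq\kappa^{-1/(1500C)}$.
\end{corollary}

\subsection{Slope conditions in arbitrary norms}
The directions of the FW variants are affine invariant, so one may try to improve the slope constant by adapting the norm to $\OM$. In the next result the polytope is fixed before the norm, and the step number is defined by \eqref{eq:pi} and \eqref{eq:steep} in that norm.

\begin{theorem}\label{t:norm}
For every $\tau\in(0,1]$ and every even $n\geq6$ there is a polytope $\OM\subset\R^n$, defined by at most $3n^2$ inequalities, such that $\SN(\OM,\tau)\geq2^{n-2}$ in every norm on $\R^n$.
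\end{theorem}
\begin{proof}
Let $d=2h=n-2$, $q=\lceil9\cdot4^h/\tau\rceil$ and $P=P(h,4,q)$. For $i\in[1:d]$ consider the invertible map
$$M_iy=y_1e_i+\frac1{2d}\sum_{j=2}^dy_je_{i+j-1},$$
where $e_1,\dots,e_d$ is the canonical basis and indices are taken modulo $d$. Write $M_iP=\{y\ |\ H_iy\leq c_i\}$, with $3d+1$ inequalities. Let $W\subset\R^2$ be a polygon with vertices $p_1,\dots,p_d$, and let $\ell_i$ be affine on $\R^2$ with $\ell_i(p_i)=0$ and $\ell_i(p_j)\geq1$ for $j\neq i$. Choose $K>0$ such that $H_iy\leq c_i+K\mathbf{1}$ on $M_jP$ for all $i,j$, and define
$$\OM=\big\{(y,p)\in\R^d\times W\ \big|\ H_iy\leq c_i+K\ell_i(p)\mathbf{1}\text{ for every }i\in[1:d]\big\}.$$
This set is bounded, it is defined by $d(3d+2)\leq3n^2$ inequalities, and its face $\{\ell_i=0\}$ is $F_i=M_iP\times\{p_i\}$.

Given a norm, choose $i$ maximizing $\n{(e_i,0)}$, and rescale the norm so that this maximum is $1$. By \eqref{eq:Pprop} and the triangle inequality,
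\begin{equation}\label{eq:thin}
\tfrac12y_1\leq\n{(M_iy,0)}\leq\tfrac32y_1\qquad\text{for every }y\in P.
\end{equation}
Let $x_0=(0,p_i)$, and let $G(y,p)$ be the last coordinate of $M_i^{-1}y$. Let $A=2^{h-1}\sqrt2$ and $\psi(r)=\min(2r,A\sqrt r)$. By \eqref{eq:Pprop} and \eqref{eq:thin}, the Lipschitz function $x\mapsto G(x)-\psi(\n{x-x_0})$ is non positive on $F_i$. Moreover, for some constant $C$, every $x=(y,p)\in\OM$ is within distance $C\ell_i(p)$ from $F_i$. To see this, write $x$ as a convex combination of vertices and replace those outside $F_i$ with $x_0$; their total weight is at most a constant times $\ell_i(p)$. Hence for $\Lambda$ large enough
$$G(x)-\Lambda\ell_i(p)\leq\psi(\n{x-x_0})\leq A\n{x-x_0}^{1/2}\qquad\text{for every }x=(y,p)\in\OM.$$
The left hand side is affine and vanishes at $x_0$. Writing it as $\s{g}{x-x_0}$, we obtain \eqref{L1}. With $z_j$ as in Lemma \ref{l:P}, the points $(M_iz_j,p_i)$ satisfy \eqref{L2} with $B=3/2$, by \eqref{eq:thin}. Since $12A^2B=9\cdot4^h$, we have a $(\tau,2^d)$-ladder, and Proposition \ref{p:key} applies.
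\end{proof}

\subsection{Convex sets with curved boundary}
Without polyhedrality, a single set can rule out bounded chains for all $\tau$ at once, and exponential bounds no longer need large coefficients.

\begin{proposition}\label{p:curved}
\begin{enumerate}
\item The convex set
$$\OM=\big\{(u,w,z)\in\R^3\ \big|\ 0\leq u\leq1,\ |w|\leq1,\ w^2(3-\sqrt u)\leq z\leq3\big\}$$
has a $(\tau,N)$-ladder for every $\tau\in(0,1]$ and every $N$. In particular, no method with $\SB_\A(\OM)>0$ has SSC runs of bounded length.
\item For $n=k+3\geq6$, the convex set
$$\OM=\big\{(u,t,y_0,\dots,y_k)\in[0,1]^n\ \big|\ t^2\leq uy_0,\ \ 2y_0\leq y_1,\ \ y_i^2\leq y_0y_{i+1}\text{ for }i\in[1:k-1]\big\}$$
has, for every $\tau\in(0,1]$, a $(\tau,N)$-ladder with $N\geq2^{n-6}/\log_2(48/\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. For $u\in(0,1]$, the Hessian of $w^2(3-\sqrt u)$ has non negative diagonal and determinant $\frac32w^2u^{-3/2}(1-\sqrt u)\geq0$, so that $\OM$ is convex. For $\varepsilon\in(0,1)$ let $x_0=(0,\varepsilon,3\varepsilon^2)$ and $g=\varepsilon^{-4}(0,6\varepsilon,-1)$. Maximizing a quadratic in $w$, for $y=(u,w,z)\in\OM$ we get
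$$\varepsilon^4\s{g}{y-x_0}\leq\frac{9\varepsilon^2}{3-\sqrt u}-3\varepsilon^2\leq\frac32\varepsilon^2\sqrt u,$$
which gives \eqref{L1} with $A=\frac32\varepsilon^{-2}$. The points $z_j=(\varepsilon^4q^{2j},\ \varepsilon,\ 3\varepsilon^2-\varepsilon^4q^j)$ are feasible for $q^j\leq\varepsilon^{-2}$, and they satisfy \eqref{L2} with $B=2\varepsilon^4$. We can take $q=54/\tau$, and the length of the ladder is unbounded as $\varepsilon\to0$.

2. Let $\varepsilon=2^{-2^{k-2}}$. If $y_0>0$, the constraints give $y_i/y_0\geq2^{2^{i-1}}$ for $i\in[1:k]$. Since $y_k\leq1$, on $\OM$ we have $y_0\leq\varepsilon^2$, and hence $t\leq\varepsilon\sqrt u$. Let $x_0=(0,\dots,0,1)$ and $\s{g}{\cdot}=\varepsilon^{-3/2}t$, so that \eqref{L1} holds with $A=\varepsilon^{-1/2}$. For $\varepsilon q^{2j}\leq1$ define $z_j\in\OM$ by
$$u=\varepsilon q^{2j},\qquad t=\varepsilon^{3/2}q^j,\qquad y_0=\varepsilon^2,\qquad y_i=\varepsilon^22^{2^{i-1}}\ \text{ for }i\in[1:k].$$
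Here $y_k=1$ and $y_0+\dots+y_{k-1}\leq2y_{k-1}=2\varepsilon$, so that \eqref{L2} holds with $B=4\varepsilon$. We can take $q=48/\tau$, and all the integers $0\le j\leq2^{k-3}/\log_2q$ are admissible.
\end{proof}

\begin{remark}
In all long ladders the initial error is very small compared with $D\n{g}$, as \eqref{eq:geom} requires when $\tau\leq1/2$. Our lower bounds concern the reduction of the error relative to its initial value, which is what a linear convergence rate controls.
\end{remark}

\section{Conclusions}
A sufficient slope condition gives projected gradient rates when the work is counted in chains. We determined the number of steps that this count leaves out on polytopes. For $\tau\leq1/2$, $n\ge3$ and $\kappa\geq n^2$, it is of order $n(1+\log\kappa/\log(1/\tau))$ in the worst case. Without a bound on the conditioning, it can be exponential in the dimension for every positive slope constant, even with a norm adapted to the feasible set. A guarantee polynomial in the number of variables and constraints must then rely on a different condition, for instance one that measures the slope at the scale of the step, as a projection does.

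Two questions remain open: the exact order of the step number as $\tau\to1$, and the number of linear minimizations needed to attain the trade-off \eqref{eq:law} with a projection-free method.

\section{Appendix}
\subsection{Proofs for Section \ref{s:prel}}\label{a:elem}
\begin{proof}[Proof of Proposition \ref{p:pw}]
Let $d$ be a unit feasible direction at $x$ with $\s{g}{d}>0$. Among the pairs $y\in\conv(S)$, $z\in\OM$ with $z-y=\mu d$, take one with largest $\mu$. Then $\mu>0$. Write $y$ as a convex combination of $S$, and $z$ as a convex combination with positive weights of all the vertices of $\F(z)$. Suppose that a vertex $v$ has positive weight in both. For small $\varepsilon>0$, the points $(y-\varepsilon v)/(1-\varepsilon)$ and $(z-\varepsilon v)/(1-\varepsilon)$ would then form a pair with a larger $\mu$. Thus $y\in\conv(V\setminus\F(z))$, and $\mu\geq\PWidth(\OM)$ by \eqref{eq:pw}. Therefore
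$$\PWidth(\OM)\s{g}{d}\leq\s{g}{z-y}\leq\max_{v\in S}\gap(v),$$
and it suffices to take the supremum over $d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:steepest}]
Let $p\neq0$ be the projection of $g$ on $T_\OM(x)$, and let $y=x+\alpha p$ with $\alpha$ maximal. By the Moreau decomposition $g-p\in N_\OM(x)$ and $\s{g-p}{p}=0$. Hence the step is $1$-steep, $g-p\in N_\OM(y)$, and $\pi_y(g)\leq\n{p}=\pi_x(g)$. In case of equality $g-p$ would be the projection of $g$ on $N_\OM(y)$, so that $p\in T_\OM(y)$. On a polytope this contradicts the maximality of $\alpha$. Thus $\pi_x(g)$ strictly decreases at every step. Since it depends on $x$ only through $\F(x)$, no face is repeated.
\end{proof}

\subsection{Proofs for Section \ref{s:fold}}\label{a:fold}
\begin{proof}[Proof of Lemma \ref{l:fold}]
1. The inequalities with $i=0$ and $i=b$ give $u\geq u'$ and $w\geq0$. Let $i$ be the largest index in $[0:b-1]$ such that $i=0$ or $u\geq Q^iw$, and let $c=Q^{\lceil i/2\rceil}$. The term in $u$ of $\varphi_i$ is $u/c$. Its term in $w$ is present only if $i>0$, and it is then at most $Q^{\lfloor i/2\rfloor-i}u=u/c$. The term in $w$ of $\varphi_{i+1}$ is $cw$. Its term in $u$ is present only if $i+1<b$, in which case $u<Q^{i+1}w$ and this term is at most $cw$. Since $i$ and $i+1$ have different parity,
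$$u'w'\leq\varphi_i(u,w)\,\varphi_{i+1}(u,w)\leq\frac{2u}{c}\cdot2cw=4uw.$$

2. Choose $i\in[0:b-1]$ with $Q^i\leq\rho\leq Q^{i+1}$, and let again $c=Q^{\lceil i/2\rceil}$. Set $(u',w')=(u/c,cw)$ if $i$ is even, and $(u',w')=(cw,u/c)$ if $i$ is odd. Then $u'w'=uw$, and $u'/w'$ equals $\rho/Q^i$ or $Q^{i+1}/\rho$ respectively. In both cases it lies in $[1,Q]$, and in particular $w'\leq u'$. It remains to check the inequalities involving $\varphi_j$, where it suffices to use one of its two terms.

Let $j$ have the same parity as $i$. If $j\leq i$, then $j<b$ and $\varphi_j\geq Q^{-\lceil j/2\rceil}u\geq u/c$. If $j\geq i+2$, then
$$\varphi_j\geq Q^{\lfloor i/2\rfloor+1}w\geq u/c,$$
where we used $\rho\leq Q^{i+1}$. Let now $j$ have the opposite parity. If $j\geq i+1$, then $\varphi_j\geq Q^{\lfloor j/2\rfloor}w\geq cw$. If $j\leq i-1$, then
$$\varphi_j\geq Q^{-\lfloor i/2\rfloor}u\geq cw,$$
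where we used $\rho\geq Q^i$. This proves \eqref{eq:fold}.
\end{proof}

\end{document}
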